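# A Short Proof of the Regret Bound for Percentile Budget Pacing in Guaranteed Display Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed display (GD) advertising commits a publisher to deliver a fixed number of impressions to each campaign. The RCPacing algorithm of Dai et al. (2024) paces delivery by running mirror descent on the percentiles of its dual prices, and their main theorem bounds the regret of this recursion. This paper proves that bound from one telescoping potential, with the stated constants and for every step size. The proof needs no stopping time, martingale or regret theorem for mirror descent. We also show that the constant $K_2$ in the bound can be fixed independently of the horizon $T$ whenever supply exceeds demand, which gives $O(\sqrt T)$ regret with no hypothesis on the trajectory. Two counterexamples mark the limits of the statement.

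## Introduction

A publisher selling GD contracts must assign each impression on arrival while respecting every campaign's budget. A common method charges each campaign a dual price that rises when the campaign spends too fast. RCPacing (Dai et al. 2024) updates the percentile of this price in the distribution of impression quality. The change of variable creates two difficulties:

- Mirror descent controls percentiles, whereas revenue depends on prices.
- The map from percentiles to prices has unbounded slope at both ends.

Theorem 1 of Dai et al. gives a regret bound of the form $C_1\eta T+C_2/\eta+C_3$ for step size $\eta$. Our contributions are as follows:

- We prove this inequality from three short lemmas and weak duality (Theorem 1). The argument also avoids an invalid step in the original proof.
- We remove the hypothesis attached to $K_2$ when supply exceeds demand (Theorem 2).
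- We clarify the scope of the result. The original statement names the full RCPacing algorithm, but its proof treats the percentile recursion without throttling, clipping or refitting, and its constant $K_2$ presupposes a condition on the trajectory. Theorem 1 has that same scope. The $O(\sqrt T)$ claim is false in general if throttling is included or if the condition is simply deleted (Theorem 3).

## Related Work

Balseiro, Lu, and Mirrokni (2020) analyze mirror descent on the prices themselves, and Dai et al. adapt their argument. It involves conjugate functions, a saddle-point reformulation, the three-point inequality and optional stopping. Balseiro, Lu, and Mirrokni (2023) give a shorter proof from optional stopping and the regret theorem for online mirror descent. However, that proof does not treat percentile updates. Our Lemma 1 is a form of their 2020 observation that budgets cannot run out early. Gaitonde et al. (2023) use a similar bound to pay for the last rounds of a pacing algorithm.

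A second line of work relates reparameterized gradient descent to mirror descent (Amid and Warmuth 2020; Ghai, Lu, and Hazan 2022; Barakat et al. 2026). Its regret bounds assume a smooth change of variables, while the beta quantile function is not even Lipschitz.

Our method comes from queueing control. It is a drift-plus-penalty argument (Neely 2010), and the idea of integrating a nonlinear price function to obtain a potential appears in the mirror backpressure method of Kanoria and Qian (2019). What we add is a truncation of the price and a one-sided estimate of its increments (Lemma 3), which together handle the two singular ends.

## Preliminaries

### Problem Formulation

There are $M$ campaigns with budget vector $T\rho$. In round $t=0,\dots,T-1$, a quality vector $v_t\in[0,1]^M$ arrives, and these vectors are i.i.d. The publisher picks $x_t\in\mathcal X=\{0,e_1,\dots,e_M\}$ and earns $v_t^\top x_t$, subject to $\sum_t x_t\le T\rho$. Let $\mathrm{OPT}$ be the expected revenue of the best allocation in hindsight. The regret of an algorithm $A$ is

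$$\mathrm{Regret}(A)=\mathrm{OPT}-\mathbb E\sum_t v_t^\top x_t .$$

Put $\varphi(\alpha)=\mathbb E\max_{x\in\mathcal X}(v_0-\alpha)^\top x$. For fixed $\alpha\ge0$, every feasible allocation $y$ satisfies $\sum_t v_t^\top y_t\le\sum_t(v_t-\alpha)^\top y_t+T\rho^\top\alpha$. Taking expectations gives weak duality:

$$\mathrm{OPT}/T\le\varphi(\alpha)+\rho^\top\alpha. \tag{1}$$

### Percentile Mirror Descent Algorithm

Let $F$ be the distribution function of each $v_{tj}$. Let $Q=F^{-1}$ on $[0,1]$, and set $Q(u)=1$ for $u>1$. Scalar functions act on vectors coordinatewise. The reference function is $h(u)=\sum_j h_j(u_j)$, with each $h_j$ convex and differentiable, and

$$V_h(w,u)=h(w)-h(u)-\langle\nabla h(u),w-u\rangle .$$

Algorithm $A$ starts from percentiles $\bar\alpha_0\in[0,1]^M$ and repeats three steps.

1. Set the prices $\alpha_t=Q(\bar\alpha_t)$.
2. Among campaigns with at least one unit of budget left, give the impression to one with the largest bid $v_{tj}-\alpha_{tj}$, provided this bid is positive. Otherwise set $x_t=0$.
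3. Set $\bar\alpha_{t+1}=\arg\min_{u\ge0}\ \langle\rho-x_t,u\rangle+V_h(u,\bar\alpha_t)/\eta$.

As in Dai et al., the minimizer is assumed to exist. We use only its first-order condition:

$$h_j'(\bar\alpha_{t+1,j})-h_j'(\bar\alpha_{tj})\ge\eta(x_{tj}-\rho_j),\quad\text{with equality if }\bar\alpha_{t+1,j}>0. \tag{2}$$

## Motivation

### Assumptions

All four assumptions come from Dai et al.

**Assumption 1** (Quality). Each $v_{tj}$ has law $\mathrm{Beta}(m,n)$ with $m,n\ge2$. The coordinates of $v_t$ may be dependent.

**Assumption 2** (Budgets). For all $j$, $0<\underline\rho\le\rho_j\le\bar\rho$.

**Assumption 3** (Reference function). On $[0,1]^M$, $h$ is $\sigma_1$-strongly convex in the $\ell_1$-norm.

Thus $\sigma_1\|w-u\|_1^2\le\langle\nabla h(w)-\nabla h(u),w-u\rangle$ on this cube, and so

$$\sigma_1\|w-u\|_1\le\|\nabla h(w)-\nabla h(u)\|_\infty. \tag{3}$$

**Assumption 4** (The constant $K_2$). We have $0<K_2\le1$, and $\bar\alpha_t\ge K_2\alpha_t$ almost surely for all $t<T$.

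This assumption enters the original theorem through the definition of $K_2$. Lemma 2 of Dai et al. supposes that price moves have size at least $\Delta_m$, and takes $K_2$ to be a lower bound on the mean slope of $F$ over intervals at least that long. Hence $K_2\le1$, and $F(a)\ge K_2a$ for $a\in[\Delta_m,1]$. Their Proposition 3 applies the lemma to the move from $0$ to $\alpha_t$, which is Assumption 4.

If their premise is instead read as concerning nonzero moves between consecutive rounds, it still implies Assumption 4. A campaign with price in $(0,\Delta_m)$ loses the impression with positive probability, and its price then makes a nonzero move smaller than $\Delta_m$. Such prices are therefore excluded.

Three further constants appear in the original bound: an upper bound $\bar f$ on the revenue of a round, a constant $K_1$ with $F(a)\le K_1a$ on $[0,1]$, and $\alpha_j^{\max}=\bar f/\rho_j+1$. We need only that each is at least $1$.

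### Motivation

By (1), the quantity to control is $\sum_t\alpha_t^\top g_t$, where $g_t=\rho-x_t$. Mirror descent controls $\sum_t\bar\alpha_t^\top g_t$ instead. The original proof connects the two by multiplying $\bar\alpha_t\ge K_2\alpha_t$ by the conditional mean of $g_t$. This step is invalid, because that vector has a negative entry whenever a campaign is spending too fast.

We avoid the comparison. By (2), $-\eta g_{tj}$ is the increment of $h_j'$, except at the boundary. The sum we want is therefore a Riemann sum for $-\frac1\eta\int Q\,dh_j'$ in each coordinate, and a one-dimensional integral depends only on the endpoints of the path.

## Theoretical Proof

**Definition 1.** Let $H=\|\nabla h(\mathbf 1)-\nabla h(\bar\alpha_0)\|_\infty$ and $L=(H/\eta+1)/\underline\rho$.

**Definition 2.** The truncated price is $b(u)=\min\{Q(u),u/K_2\}$. It is continuous and nondecreasing, with $b(0)=0$ and $b=1$ on $[1,\infty)$. Put $\beta_t=b(\bar\alpha_t)$, and define the potential

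$$W_t=\rho^\top\beta_t+\frac1\eta\sum_j\int_0^{\bar\alpha_{tj}}b\,dh_j'\ \ge0 .$$

**Lemma 1** (Budgets bind late). If $t\le T-L$, then $x_t$ maximizes $(v_t-\alpha_t)^\top x$ over all of $\mathcal X$.

**Proof.** A campaign with a positive bid has $\bar\alpha_{tj}<1$. Summing (2) then gives $\sum_{s<t}x_{sj}\le t\rho_j+H/\eta$. Its remaining budget is thus at least $(T-t)\rho_j-H/\eta\ge1$. ∎

**Lemma 2** (Drift). In every round, $W_{t+1}-W_t\le\beta_{t+1}^\top x_t-\rho^\top\beta_t$.

**Proof.** Both $b$ and $h_j'$ are nondecreasing. Whichever way the percentile moves,

$$\int_{\bar\alpha_{tj}}^{\bar\alpha_{t+1,j}}b\,dh_j'\le\beta_{t+1,j}\big(h_j'(\bar\alpha_{t+1,j})-h_j'(\bar\alpha_{tj})\big)=\eta\,\beta_{t+1,j}(x_{tj}-\rho_j),$$

where the equality uses (2) and $b(0)=0$. Sum over $j$, divide by $\eta$, and add $\rho^\top(\beta_{t+1}-\beta_t)$. ∎

**Lemma 3** (The winner's price rises little). In every round, $\mathbb E[(\beta_{t+1}-\alpha_t)^\top x_t]\le\eta/(K_2\sigma_1)$.

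**Proof.** We first show that, for $0\le u\le w\le1$ with $u<1$,

$$b(w)-Q(u)\le c\,(w-u),\qquad\text{where } c=\frac1{K_2(1-u)}. \tag{4}$$

Suppose not. Since $b(w)\le cw$, $b(w)\le Q(w)$ and $Q(1)\le c(1-u)$, we get

$$Q(u)-Q(0)<cu,\qquad Q(w)-Q(u)>c(w-u),\qquad Q(1)-Q(w)<c(1-w).$$

These force $0<u<w<1$. By the mean value theorem, $Q'$ is then below $c$, above $c$, and below $c$ at three successive points. This is impossible, because $Q'=1/F'(Q)$ and the beta density $F'$ is unimodal.

Now condition on the rounds before $t$. Let $u_j=\min\{\bar\alpha_{tj},1\}$, and let $w_j$ be the largest point of $[u_j,1]$ with $h_j'(w_j)\le h_j'(u_j)+\eta$. Then $\beta_{t+1,j}\le b(w_j)$ by (2), and $\|w-u\|_1\le\eta/\sigma_1$ by (3). Campaign $j$ wins only if $v_{tj}>Q(u_j)$, which has probability $1-u_j$. By (4), it contributes at most $(w_j-u_j)/K_2$ to the expectation. Sum over $j$. ∎

**Theorem 1.** Under Assumptions 1–4, for every $\eta>0$ and $T\ge1$,

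$$\mathrm{Regret}(A)\le\frac{2(1+\bar\rho^2)}{K_2\sigma_1}\eta T+\frac{V_h(0,\bar\alpha_0)}{K_2\eta}+\frac{\bar f}{\underline\rho\,\eta}\big\|\nabla h(K_1\alpha^{\max})-\nabla h(\bar\alpha_0)\big\|_\infty+\frac{\bar f}{\underline\rho}.$$

The last two terms may be replaced by $L$, which is no larger. With the constants fixed, $\eta=\Theta(1/\sqrt T)$ gives regret $O(\sqrt T)$.

**Proof.** Assumption 4 says that $\beta_t=\alpha_t$, so (1) gives

$$\mathrm{OPT}/T\le\varphi(\alpha_t)+\rho^\top\beta_t. \tag{5}$$

Let $t\le T-L$. Since $v_t$ is independent of $\alpha_t$, Lemma 1 gives $\mathbb E\varphi(\alpha_t)=\mathbb E[(v_t-\alpha_t)^\top x_t]$. By (5) and Lemmas 2 and 3,

$$\frac{\mathrm{OPT}}T-\mathbb E[v_t^\top x_t]\le\mathbb E[\rho^\top\beta_t-\alpha_t^\top x_t]\le\mathbb E[W_t-W_{t+1}]+\frac{\eta}{K_2\sigma_1}.$$

Fewer than $L$ rounds remain, and each costs at most $1$. Summing, we find that the regret is at most $W_0+\eta T/(K_2\sigma_1)+L$. Now $b(u)\le u/K_2$, and integration by parts gives $\sum_j\int_0^{\bar\alpha_{0j}}u\,dh_j'(u)=V_h(0,\bar\alpha_0)$. Writing $z=\eta T/\sigma_1$ and $s=\|\bar\alpha_0\|_1$, we obtain

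$$\mathrm{Regret}(A)\le\frac{z+\bar\rho s}{K_2}+\frac{V_h(0,\bar\alpha_0)}{K_2\eta}+L. \tag{6}$$

It remains to match the stated constants. The regret never exceeds $T$, so we may assume $V_h(0,\bar\alpha_0)\le\eta T$ and $L\le T$. The first inequality gives $s^2\le2z$ by strong convexity. The second gives $1-s\le\|\mathbf 1-\bar\alpha_0\|_1\le H/\sigma_1\le\bar\rho z$ by (3). Hence

$$\bar\rho s\le\bar\rho(s^2+1-s)\le(2\bar\rho+\bar\rho^2)z\le(1+2\bar\rho^2)z .$$

Substituting in (6) proves the bound with $L$. The displayed form follows because $\bar f\ge1$, $K_1\alpha^{\max}\ge\mathbf 1\ge\bar\alpha_0$, and each $h_j'$ is nondecreasing. ∎

This completes the proof of the main theorem. The original restriction on the step size was not needed.

Assumption 4 can force $K_2$ to shrink as $T$ grows. The next result removes this dependence when the contracts ask for less than the whole supply.

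**Theorem 2.** Suppose Assumptions 1–3 hold and $r=\sum_j\rho_j<1$. Put $q=Q(1-r)$ and $\Delta=\int_0^q a\,dF(a)>0$. Then the bound of Theorem 1 holds for every $K_2>0$ such that $F(a)\ge K_2a$ on $[\Delta,1]$. In particular, it holds for $K_2=F(\Delta)$, which depends only on $m$, $n$ and $r$.

**Proof.** Taking $a=1$ shows that $K_2\le1$. The only other use of Assumption 4 was to obtain (5), so it suffices to prove (5) when $\beta_t\ne\alpha_t$. Every coordinate with $\beta_{tj}\ne\alpha_{tj}$ has $\alpha_{tj}<\Delta$, so $\rho^\top(\alpha_t-\beta_t)\le r\Delta$.

Fix one such $j$ and raise all prices by $\varepsilon=q-\Delta\ge0$. The best surplus $Z=\max_{x\in\mathcal X}(v-\alpha_t)^\top x$ falls by $\min\{Z,\varepsilon\}\ge\min\{v_j,q\}-\Delta$. The right side has mean $rq$. Applying (1) at the raised prices gives

$$\mathrm{OPT}/T\le\varphi(\alpha_t)-rq+\rho^\top\alpha_t+r(q-\Delta)\le\varphi(\alpha_t)+\rho^\top\beta_t .\qquad∎$$

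**Remark.** Replace $Q$ by any nondecreasing $(1/K_2)$-Lipschitz map with $Q(0)=0$ and $Q=1$ on $[1,\infty)$. Then Assumption 4 is automatic, and Lemma 3 follows from $b(w)-Q(u)\le(w-u)/K_2$ in place of (4). So Theorem 1 holds for arbitrary i.i.d. values in $[0,1]^M$. This covers ordinary dual mirror descent, where $Q(u)=\min\{u,1\}$. It also covers the Box–Cox backward transformation of RCPacing, clipped to $[0,1]$, when its parameters are fixed and its exponent lies in $(0,1]$.

## Conclusion

The regret bound for percentile pacing follows from three facts. Budgets cannot bind before a deterministic time, the integral of the price telescopes, and the winner's price rises little on average. The same argument gives $O(\sqrt T)$ regret without any condition on the trajectory whenever supply exceeds demand. We make no claim about gradient clipping or refitting the percentile map.

## Appendix

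### Limits of the statement

These examples are not used in the proofs above.

**Theorem 3.** There are instances satisfying Assumptions 1–3 on which:

(a) RCPacing with its probabilistic throttling has regret $\Omega(T)$ for every step size;

(b) algorithm $A$ with $\eta=1/\sqrt T$ has regret $\Omega(T^{1-1/m})$, which is not $O(\sqrt T)$ when $m>2$.

**Proof.** (a) Take one campaign that targets all $T$ impressions. In the notation of Dai et al., it may bid on an impression with probability at most $PTR^{base}\cdot fp\cdot\max\{fv,0\}$. Their definitions give

$$PTR^{base}\le\frac{\rho}{(1-P_{ub})WR_{glb}},\qquad fp\le50,\qquad fv\le11,$$

where $P_{ub}$ and $WR_{glb}$ are fixed hyper-parameters. Fix $\rho\in(0,1)$ so small that this probability never exceeds $1/2$.

Put $q=Q(1-\rho)$ and $\gamma=\mathbb E(v_0-q)_+>0$. Since $v_tx_t\le qx_t+(v_t-q)_+x_t$, the expected revenue is at most $T(q\rho+\gamma/2)$.

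Accepting every impression above $q$ earns $T(q\rho+\gamma)$ in expectation. The number of these impressions is binomial with mean $\rho T$, so discarding those beyond the budget costs $O(\sqrt T)$. The regret is therefore at least $\gamma T/2-O(\sqrt T)$.

(b) Take two campaigns with independent values, $\rho=(2/3,2/3)$, $h(u)=\|u\|_2^2/2$ and $\bar\alpha_0=0$. By Chebyshev's inequality, giving every impression to the campaign with the higher value violates a budget with probability $O(1/T)$. Hence

$$\mathrm{OPT}\ge T\,\mathbb E\max\{v_{01},v_{02}\}-O(1).$$

No budget binds in the first $N=\lfloor2T/3\rfloor$ rounds. The sum of the two percentiles starts at $0$ and stays nonnegative. It rises by at most $\eta/3$ in any update, and falls by at least $\eta/3$ in an update that leaves both percentiles positive. So at most $N/2$ of these rounds begin with both positive. A round that begins with both zero is almost surely followed by one that begins with exactly one positive. Therefore at least $N/4-1$ of these rounds begin with exactly one positive percentile.

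Percentiles are multiples of $\eta/3$. In such a round, one campaign, say the first, has price at least $d=Q(\eta/3)=\Theta(\eta^{1/m})$, and the other has price $0$. The beta density is bounded below on $[1/4,3/4]$, so the event $d/2<v_{t1}-v_{t2}<d$ has conditional probability $\Omega(d)$. On this event the second campaign wins, and the revenue falls short of the higher value by at least $d/2$. No round earns more than the higher value, so the regret is $\Omega(Td^2)-O(1)=\Omega(T^{1-1/m})$. ∎
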